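\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\fra}{\mathfrak{a}}
\newcommand{\vr}{\varrho}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\vec{1}}
\newcommand{\ddt}{\frac{d}{dt}}

\title[The finite-state ergodic master equation]
{A Short Proof of Well-Posedness for the Finite-State Ergodic Master Equation}
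\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cohen and Zell proved that the master equation of a finite-state ergodic mean field game has a monotone classical solution with Lipschitz derivatives, unique up to an additive constant. Their model has transition rates in a compact subset of $(0,\infty)$, sufficiently smooth data, and a Lasry--Lions monotone mean field cost. We give a short, self-contained proof of their theorem that involves no discounted or finite-horizon approximation. The solution is an explicit integral along the bounded solutions of one autonomous ordinary differential equation. A single Lyapunov estimate, applied to first and second differences of these solutions, yields uniqueness, monotonicity, and regularity. The strong concavity of the Hamiltonian, assumed in the original proof, is not needed.
\end{abstract}

\maketitle

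\noindent{\bf Keywords:} Mean field games, ergodic master equation, Markov chains, Lyapunov functions.

\noindent{\bf AMS Classification:} 49N80, 91A16, 60J27, 34D09.

\tableofcontents

\section{Introduction}\label{sec:intro}

This paper concerns mean field games (MFGs) on the state space $[d]:=\{1,\dots,d\}$, $d\ge2$, in which the players minimize a long-run average cost. Such a game is described by the {\it ergodic master equation}
\begin{equation}\tag{ME}\label{ME}
\vr=H(x,\Delta_xU_0(\cdot,\eta))+\sum_{y,z\in[d]}\eta_yD^\eta_{yz}U_0(x,\eta)\,\gamma^*_z(y,\Delta_yU_0(\cdot,\eta))+F(x,\eta),
\end{equation}
posed for $x\in[d]$ and for $\eta$ in the simplex of probability vectors. Here $H$ is the Hamiltonian, $\gamma^*$ is the vector of optimal jump rates, and $F$ is the mean field cost. The operator $\Delta_x$ is a discrete gradient, and $D^\eta_{yz}$ is the derivative obtained by moving mass from $y$ to $z$. The unknowns are the {\it value} $\vr\in\R$ and the {\it potential} $U_0$.

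Cohen and Zell \cite{CZ} showed that \eqref{ME} is well posed in the classical sense when the rates are bounded above and away from zero, $F$ is monotone, and $F$ and $H$ are sufficiently smooth, with $H$ strongly concave. We give a much shorter proof of their main theorem, restated as Theorem \ref{thm:ME} below, and we drop strong concavity along the way.

\subsection{Background}
MFGs originate in the work of Lasry and Lions \cite{LL} and of Huang, Malham\'e, and Caines \cite{HMC}. On a finite horizon, Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL} built a classical solution of the master equation by using the forward-backward MFG system as its characteristics. Finite-state versions are due to Bayraktar and Cohen \cite{BC} and to Cecchin and Pelino \cite{CP}.

The finite-state {\it ergodic MFG system}
\begin{equation}\tag{MFG$_0$}\label{MFG0}
\begin{cases}
\bar\vr=H(x,\Delta_x\bar u)+F(x,\bar\mu),\\
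\sum_{y\in[d]}\bar\mu_y\gamma^*_x(y,\Delta_y\bar u)=0,
\end{cases}\qquad x\in[d],
\end{equation}
was studied by Gomes, Mohr, and Souza \cite{GMS} under a contractivity assumption. For diffusions on the torus, Cardaliaguet and Porretta \cite{CaPo} obtained a weak solution of the ergodic master equation by letting a discount factor vanish. The proof in \cite{CZ}, which is the only proof of Theorem \ref{thm:ME} known to us, develops that method. It solves stationary and time-dependent discounted systems and several linearizations of them, estimates the discounted master equation uniformly in the discount, and passes to the limit. Uniqueness rests in addition on a long-time convergence result from \cite{GMS}. The theorem is applied to $n$-player games in \cite{CZ2}.

The work closest in spirit to ours is that of Cirant and Porretta \cite{CiPo}. They simplified the long-time analysis of MFG systems on the torus by combining the Lasry--Lions duality identity directly with decay estimates for the two equations. They also pointed out that the undiscounted system on the half-line defines a feedback that should agree with a solution of the ergodic master equation, although their analysis does not use that equation. We adopt this point of view and carry it through to a classical solution.

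\subsection{Outline of the Paper and the Main Results}
Modulo constants in the value function, the undiscounted MFG system is an autonomous ordinary differential equation (ODE) in finite dimension. We study its bounded solutions in three steps.

First, the value component leaves a large ball as soon as it touches the boundary. Since a ball does not retract onto its boundary, a bounded solution starts from every initial distribution. This is Wa\.zewski's principle \cite{Waz}. Backward invariance of such a ball was used in \cite{GMS} to find stationary solutions.

Second, the duality pairing and two norms combine into one strict Lyapunov function for all linearizations of the ODE. This gives Lemma \ref{lem:key}, the main estimate of the paper. Indefinite Lyapunov functions are a classical tool for exponential dichotomies, see \cite{Cop}. In MFGs, H\"ofer \cite{Hof} used a different Lyapunov functional to study the long-time behavior of discounted potential games.

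Third, we apply this estimate to first and second differences of bounded solutions. First differences give uniqueness, monotonicity, and exponential convergence to a stationary point. Second differences show that the potential is both semiconcave and semiconvex, and hence has a Lipschitz derivative, by a standard fact of convex analysis \cite{CS}. In particular, we never have to solve a linearized system.

\subsection{Organization of the Paper}
Section \ref{sec:model} contains the assumptions and the statements. Section \ref{sec:lemmas} records two elementary lemmas, and Section \ref{sec:linear} proves the main estimate. The MFG systems are treated in Section \ref{sec:pf_prop} and the master equation in Section \ref{sec:pf_thm}.

\subsection{Notation and Basic Definitions}\label{sec:notation}
Let $\R_+:=[0,\infty)$, let $(e_x)_{x\in[d]}$ be the standard basis of $\R^d$, and let $\one:=\sum_xe_x$. Set
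\[
\calP:=\{\eta\in\R^d_+:\eta\cdot\one=1\},\qquad \calM_0:=\{m\in\R^d:m\cdot\one=0\}.
\]
The orthogonal projection of $\R^d$ onto $\calM_0$ is $\Pi$, and $\Delta_xu:=u-u_x\one$. We write $|\cdot|$ for the Euclidean norm and its operator norm, $|\cdot|_1$ for the $\ell^1$ norm, and
\[
\|v\|:=\max_xv_x-\min_xv_x.
\]
The last is a norm on $\calM_0$, and $\|\Pi v\|=\|v\|$ for $v\in\R^d$. A function $K$ on $[d]\times\calP$ is identified with the vector-valued map $K(\eta):=(K(x,\eta))_{x\in[d]}$. It is {\it Lasry--Lions monotone} if $(K(\eta)-K(\hat\eta))\cdot(\eta-\hat\eta)\ge0$ for all $\eta,\hat\eta\in\calP$.

A map $K$ on $\calP$ is {\it differentiable} if for every $\eta\in\calP$ there is a linear map $DK(\eta)$ on $\calM_0$ such that
\[
K(\hat\eta)=K(\eta)+DK(\eta)(\hat\eta-\eta)+o(|\hat\eta-\eta|)\qquad\text{as }\calP\ni\hat\eta\to\eta.
\]
We then set $D^\eta_{yz}K(\eta):=DK(\eta)(e_z-e_y)$. This is the one-sided derivative in the direction $e_z-e_y$ whenever $\eta_y>0$, the only case that contributes to \eqref{ME}. We say that $K$ is of class $\calC^{1,1}$ if $DK$ is Lipschitz, and use the same terms on other compact convex sets. A {\it solution} of \eqref{ME} is a pair $(\vr,U_0)$, with $U_0$ differentiable, that satisfies \eqref{ME} at every point. This includes all $\calC^1$ solutions.

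The letters $C$ and $c$ denote positive constants that depend only on the data. Unnumbered occurrences of $C$ may differ from each other.

\section{The model and the main results}\label{sec:model}

\subsection{Description of the MFG}
A player at state $x$ chooses a vector of jump rates from
\[
\A_x:=\{a\in\calM_0:a_y\in\A\text{ for all }y\ne x\},
\]
where $\A\subseteq\R_+$ is the action set. When the population has distribution $\eta$, the player pays $f(x,a)+F(x,\eta)$ per unit of time. The Hamiltonian is
\[
H(x,p):=\inf_{a\in\A_x}\{f(x,a)+a\cdot p\},\qquad p\in\R^d.
\]
We refer to \cite{CZ} for the probabilistic formulation, which plays no role below.

\subsection{Assumptions}
The following hold throughout the paper.
\begin{itemize}
\item[($A_1$)] $\A=[\fra_l,\fra_u]$ with $0<\fra_l<\fra_u<\infty$.
\item[($A_2$)] The infimum defining $H(x,p)$ is attained at a unique point $\gamma^*(x,p)\in\A_x$.
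\item[($A_3$)] $F$ is of class $\calC^{1,1}$ on $\calP$.
\item[($A_4$)] $F$ is Lasry--Lions monotone.
\item[($A_5$)] Each $H(x,\cdot)$ is $\calC^2$, with a locally Lipschitz Hessian.
\end{itemize}
These are the assumptions of \cite{CZ}, with the strong concavity of $H$ removed from ($A_5$).

As an infimum of affine functions, $H(x,\cdot)$ is concave. The affine function with slope $\gamma^*(x,p)$ touches it from above at $p$, so $D_pH=\gamma^*$. Since $\A_x\subset\calM_0$, neither $H$ nor $\gamma^*$ changes when a multiple of $\one$ is added to $p$. We may therefore omit $\Delta_x$ and write
\[
H(u):=(H(x,u))_{x\in[d]},\qquad \Gamma(u):=(\gamma^*_y(x,u))_{x,y\in[d]},\qquad G(\mu,u):=H(u)+F(\mu).
\]
Then $DH(u)=\Gamma(u)$ belongs to the compact convex set $\calQ$ of $d\times d$ matrices with zero row sums and off-diagonal entries in $\A$.

\subsection{The MFG Systems}
For $\xi=(\mu,u)\in\calP\times\calM_0$, consider the ODE
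\begin{equation}\tag{MFG$_\infty$}\label{MFGinf}
\dot\xi=V(\xi),\qquad V(\mu,u):=\big(\Gamma(u)^\top\mu,\,-\Pi G(\mu,u)\big).
\end{equation}
It consists of Kolmogorov's equation and the Bellman equation modulo constants. A {\it bounded solution} is a bounded $\calC^1$ map $\xi:\R_+\to\calP\times\calM_0$ that satisfies \eqref{MFGinf}.

\begin{proposition}[MFG Systems]\label{prop:MFG}
Assume $(A_1)$--$(A_5)$. There are $C,\lambda>0$ for which the following hold.
\begin{enumerate}[(i)]
\item For each $\eta\in\calP$, there is exactly one bounded solution $\xi^\eta=(\mu^\eta,u^\eta)$ with $\mu^\eta(0)=\eta$.
\item For all $\eta,\hat\eta\in\calP$ and $t\ge0$,
\[
|\xi^\eta(t)-\xi^{\hat\eta}(t)|\le Ce^{-\lambda t}|\eta-\hat\eta|
\qquad\text{and}\qquad
(u^\eta(0)-u^{\hat\eta}(0))\cdot(\eta-\hat\eta)\ge0.
\]
\item Whenever $\eta\pm h\in\calP$ and $t\ge0$,
\[
|\xi^{\eta+h}(t)+\xi^{\eta-h}(t)-2\xi^\eta(t)|\le Ce^{-\lambda t}|h|^2.
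\]
\item The system \eqref{MFG0} has exactly one solution $(\bar\vr,\bar u,\bar\mu)\in\R\times\calM_0\times\calP$. With $\bar\xi:=(\bar\mu,\bar u)$, we have $\xi^{\bar\mu}\equiv\bar\xi$, and $|\xi^\eta(t)-\bar\xi|\le Ce^{-\lambda t}$ for all $\eta\in\calP$ and $t\ge0$.
\end{enumerate}
\end{proposition}

\subsection{The Master Equation}
For $Q\in\calQ$ we have $\sum_{y,z}\eta_yQ_{yz}(e_z-e_y)=Q^\top\eta$. Hence \eqref{ME} can be written as
\begin{equation}\label{MEvec}
\vr\one=G(\eta,U_0(\eta))+DU_0(\eta)\,\Gamma(U_0(\eta))^\top\eta.
\end{equation}

\begin{theorem}[Ergodic Master Equation]\label{thm:ME}
Assume $(A_1)$--$(A_5)$, and let $(\bar\vr,\bar u,\bar\mu)$ be the unique solution of \eqref{MFG0}.
\begin{enumerate}[(i)]
\item A solution $(\vr,U_0)$ of \eqref{ME} is given by $\vr:=\bar\vr$ and
\begin{equation}\label{U0}
U_0(\eta):=\bar u+\int_0^\infty\big(G(\xi^\eta(t))-\bar\vr\one\big)\,dt.
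\end{equation}
\item $U_0$ is differentiable, and $|DU_0(\eta)-DU_0(\hat\eta)|\le C|\eta-\hat\eta|$ for all $\eta,\hat\eta\in\calP$. In particular, each $D^\eta_{yz}U_0(x,\cdot)$ is Lipschitz on $\calP$.
\item $U_0$ is Lasry--Lions monotone.
\item We have $U_0(\bar\mu)=\bar u$. If $(\hat\vr,\hat U)$ is any solution of \eqref{ME}, then $\hat\vr=\bar\vr$ and there is $k\in\R$ such that $\hat U(\eta)=U_0(\eta)+k\one$ for all $\eta\in\calP$.
\end{enumerate}
\end{theorem}

The proofs use only basic ODE theory, the Arzel\`a--Ascoli theorem, and Brouwer's theorem in the form that a closed ball in a finite-dimensional normed space admits no continuous retraction onto its boundary. Among the basic ODE facts is that $\dot\mu=Q(t)^\top\mu$ leaves $\calP$ invariant forward in time when $Q:\R_+\to\calQ$ is continuous.

\section{Preliminary Lemmas}\label{sec:lemmas}

The first lemma is Doeblin's contraction argument in differential form. Set $\kappa:=d\fra_l$.

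\begin{lemma}\label{lem:doeblin}
Let $m,v:\R_+\to\calM_0$ be $\calC^1$, and let $Q(t)\in\calQ$ and $A(t),B(t)\in\R^d$. Then, for almost every $t$,
\begin{align}
\dot m=Q^\top m+B\quad&\Longrightarrow\quad\ddt|m|_1\le-\kappa|m|_1+|B|_1,\label{forward}\\
-\dot v=\Pi(Qv+A)\quad&\Longrightarrow\quad\ddt\|v\|\ge\kappa\|v\|-\|A\|.\label{backward}
\end{align}
\end{lemma}

\begin{proof}
The functions $|m|_1$ and $\|v\|$ are locally Lipschitz in time. Fix $t>0$ at which both are differentiable. For small $\eps>0$, the matrix
\[
P:=I+\eps Q(t)-\eps\fra_l\one\,\one^{\,\top}
\]
has nonnegative entries and row sums $1-\kappa\eps$. Therefore
\[
|P^\top m(t)|_1\le(1-\kappa\eps)|m(t)|_1,\qquad \|Pv(t)\|\le(1-\kappa\eps)\|v(t)\|.
\]
Since $\one\,\one^{\,\top}$ vanishes on $\calM_0$, the two equations give, respectively,
\[
m(t+\eps)=P^\top m(t)+\eps B(t)+o(\eps),\qquad v(t-\eps)=\Pi\big(Pv(t)+\eps A(t)\big)+o(\eps).
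\]
Take norms, form the difference quotients, and let $\eps\to0$.
\end{proof}

The second lemma is well known, see \cite{CS}. We prove it in order to cover the boundary of the simplex.

\begin{lemma}\label{lem:C11}
Let $K:\calP\to\R$ be Lipschitz, and suppose that for some $N\ge0$,
\[
|K(\eta+h)+K(\eta-h)-2K(\eta)|\le N|h|^2\qquad\text{whenever }\eta\pm h\in\calP.
\]
Then $K$ is differentiable on $\calP$, and $DK$ is $N$-Lipschitz.
\end{lemma}

\begin{proof}
Work in the affine hull of $\calP$, and fix an open convex set $O$ whose closure lies in the interior of $\calP$. For small $\eps$, the mollification $K_\eps$ satisfies the same inequality in $O$, so $|D^2K_\eps|\le N$ there. The gradients $DK_\eps$ are thus uniformly bounded and $N$-Lipschitz in $O$. By Arzel\`a--Ascoli, $K$ has an $N$-Lipschitz gradient in $O$, and hence in the interior of $\calP$. Extend this gradient continuously to $\calP$. The inequality
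\[
|K(\hat\eta)-K(\eta)-DK(\eta)(\hat\eta-\eta)|\le\tfrac N2|\hat\eta-\eta|^2
\]
holds in the interior, and so by continuity on all of $\calP$.
\end{proof}

\section{Preliminary Results: The Linearized System}\label{sec:linear}

Define
\begin{equation}\label{R}
R:=1+\kappa^{-1}\max_{\eta\in\calP}\|G(\eta,0)\|,\qquad
\calB:=\{u\in\calM_0:\|u\|\le R\},\qquad \calZ:=\calP\times\calB.
\end{equation}
We will see that every bounded solution stays in the compact convex set $\calZ$. By ($A_3$) and ($A_5$), both $V$ and $G$ are of class $\calC^{1,1}$ on $\calZ$.

Since $\Gamma(u)^\top\mu=\sum_x\mu_xD_pH(x,u)$, the derivative of $V$ at $(\mu,u)\in\calZ$ is the linear map on $\calM_0\times\calM_0$ given by
\begin{equation}\label{L}
L(m,v)=\big(Q^\top m-Sv,\,-\Pi(Qv+Mm)\big),
\end{equation}
with $Q=\Gamma(u)$, $S=-\sum_x\mu_xD^2_{pp}H(x,u)$, and $M=DF(\mu)$. For a constant $C_0>0$ depending only on the data, these coefficients satisfy
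\begin{equation}\label{coeff}
Q\in\calQ,\qquad S=S^\top\ge0,\qquad S\one=0,\qquad m\cdot Mm\ge0\ \text{ for }m\in\calM_0,\qquad|S|,|M|\le C_0.
\end{equation}
Indeed, the properties of $S$ follow from the concavity of $H(x,\cdot)$ and its invariance along $\one$. The sign of $M$ follows from ($A_4$) in the interior of $\calP$, and by continuity on the boundary.

Let $\calL$ be the set of all maps of the form \eqref{L} whose coefficients satisfy \eqref{coeff}. It is compact and convex, so it contains every average of derivatives of $V$ over $\calZ$.

\begin{lemma}[Linear estimate]\label{lem:key}
There are $C,\lambda>0$ with the following property. Let $\delta\ge0$, and let $\zeta=(m,v):\R_+\to\calM_0\times\calM_0$ be a bounded $\calC^1$ function such that, for all $t\ge0$,
\[
\dot\zeta(t)=L(t)\zeta(t)+g(t),\qquad L(t)\in\calL,\qquad|g(t)|\le\delta e^{-2\lambda t}.
\]
Then
\[
|\zeta(t)|\le C(|m(0)|+\delta)e^{-\lambda t},\qquad t\ge0.
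\]
If $\delta=0$, then also $m(0)\cdot v(0)\ge0$.
\end{lemma}

\begin{proof}
{\bf A Lyapunov function:} This step does not use the bound on $g$. We claim that for some $C_1>0$ and almost every $t$,
\begin{align}
-\ddt\|v\|^2&\le-\kappa\|v\|^2+C_1\big(|m|_1^2+|g|^2\big),\label{e1}\\
\ddt|m|_1^2&\le-\kappa|m|_1^2+C_1\big(|Sv|^2+|g|^2\big),\label{e2}\\
\ddt(m\cdot v)&\le-C_1^{-1}|Sv|^2+|\zeta||g|.\label{e3}
\end{align}
The first two follow from Lemma \ref{lem:doeblin} and Young's inequality. The third is the Lasry--Lions duality computation. We have $m\cdot\Pi w=m\cdot w$ for all $w\in\R^d$, so the terms containing $Q$ cancel and
\[
\ddt(m\cdot v)\le-v\cdot Sv-m\cdot Mm+|\zeta||g|.
\]
Here $m\cdot Mm\ge0$, and $|Sv|^2\le C_0\,v\cdot Sv$ because $S$ is symmetric with eigenvalues in $[0,C_0]$. This proves \eqref{e3}.

The term $|m|_1^2$ in \eqref{e1} can be absorbed by \eqref{e2}, and the term $|Sv|^2$ in \eqref{e2} by \eqref{e3}. Accordingly, set $\alpha:=1+C_1/\kappa$, $\beta:=\alpha C_1^2$, and
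\[
\Phi(m,v):=\beta\,m\cdot v+\alpha|m|_1^2-\|v\|^2.
\]
Adding \eqref{e1}--\eqref{e3} with the weights $1,\alpha,\beta$, and using Young's inequality, we get
\begin{equation}\label{lyap}
\ddt\Phi(\zeta)\le-\kappa\big(|m|_1^2+\|v\|^2\big)+\beta|\zeta||g|+(1+\alpha)C_1|g|^2\le-c|\zeta|^2+C_2|g|^2.
\end{equation}
Moreover, since $|m\cdot v|\le|m|_1\|v\|$,
\begin{equation}\label{Phi}
|\Phi(\zeta)|\le C_3|\zeta|^2\qquad\text{and}\qquad\Phi(\zeta)\le(\alpha+\beta^2/4)|m|_1^2.
\end{equation}
We now fix $\lambda:=c/(2C_3)$.

\smallskip
{\bf Exponential decay:} Set
\[
\Psi(t):=\Phi(\zeta(t))+\frac{C_2}{2\lambda}\delta^2e^{-4\lambda t},\qquad
E(t):=c|\zeta(t)|^2+C_2\delta^2e^{-4\lambda t}.
\]
The function $\Psi$ is locally Lipschitz. By \eqref{lyap}, \eqref{Phi}, and the equation for $\zeta$, almost everywhere
\[
\dot\Psi\le-E\le-2\lambda\Psi\qquad\text{and}\qquad\Big|\ddt|\zeta|^2\Big|\le CE.
\]
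Since $\Psi$ is bounded, $E$ is integrable on $\R_+$. Thus $|\zeta|^2$ and its derivative are integrable, so $\zeta(t)\to0$ and $\Psi(t)\to0$ as $t\to\infty$. It follows that
\[
|\zeta(t)|^2\le C\int_t^\infty E(s)\,ds\le C\Psi(t)\le Ce^{-2\lambda t}\Psi(0)\le Ce^{-2\lambda t}\big(|m(0)|^2+\delta^2\big),
\]
where the last step is the second bound in \eqref{Phi}. Finally, if $\delta=0$, then $m\cdot v$ is nonincreasing by \eqref{e3} and tends to zero, so it is nonnegative.
\end{proof}

\section{Proof of Proposition \ref{prop:MFG}}\label{sec:pf_prop}

\subsection{Proof of (i) and (ii)}
{\bf Existence:} Extend $F$ to $\R^d$ by composing it with the nearest-point projection onto $\calP$. Then $V$ is locally Lipschitz, and it has linear growth because $\Gamma=DH$ is bounded. So, given $\eta\in\calP$ and $w\in\calM_0$, the ODE \eqref{MFGinf} has a unique solution $(\mu,u)$ on $\R_+$ starting from $(\eta,w)$, and it depends continuously on $w$. The component $\mu$ solves Kolmogorov's equation and thus remains in $\calP$.

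Write $G(\mu,u)=Qu+G(\mu,0)$ with $Q:=\int_0^1\Gamma(su)\,ds\in\calQ$. Then \eqref{backward} and \eqref{R} give $\ddt\|u\|\ge\kappa(\|u\|-R+1)$ almost everywhere, and therefore
\begin{equation}\label{exit}
\|u(s)\|\ge R\quad\Longrightarrow\quad\|u(t)\|\ge R-1+e^{\kappa(t-s)}\quad\text{for all }t\ge s.
\end{equation}
In particular, every bounded solution stays in $\calZ$.

Fix $\eta$, and suppose that no $w\in\calB$ gives a bounded solution. Then
\[
\tau(w):=\min\{t\ge0:\|u(t)\|=R\}
\]
is finite for every $w\in\calB$. We have $\|u(t)\|<R$ for $t<\tau(w)$ and, by \eqref{exit}, $\|u(t)\|>R$ for $t>\tau(w)$. For fixed $t$, each of these strict inequalities persists under small changes of $w$, so $\tau$ is continuous. Hence $w\mapsto u(\tau(w))$ maps $\calB$ continuously to $\partial\calB$ and fixes every point of $\partial\calB$. This contradicts Brouwer's theorem.

\smallskip
{\bf Uniqueness and stability:} Let $\xi$ and $\hat\xi$ be bounded solutions with initial distributions $\eta$ and $\hat\eta$. Both stay in $\calZ$, so $\zeta:=\xi-\hat\xi$ satisfies
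\[
\dot\zeta=L(t)\zeta,\qquad L(t):=\int_0^1DV\big(\hat\xi(t)+s\zeta(t)\big)\,ds\in\calL.
\]
Lemma \ref{lem:key} with $\delta=0$ gives both inequalities in (ii). Taking $\eta=\hat\eta$ gives uniqueness.

\subsection{Proof of (iii)}
Write $\xi:=\xi^\eta$, $\xi^\pm:=\xi^{\eta\pm h}$, and $\zeta:=\xi^++\xi^--2\xi$. For $K=V$ or $K=G$, Taylor's formula and (ii) give, at each time $t$,
\begin{equation}\label{taylor}
|K(\xi^+)+K(\xi^-)-2K(\xi)-DK(\xi)\zeta|\le C\big(|\xi^+-\xi|^2+|\xi^--\xi|^2\big)\le C|h|^2e^{-2\lambda t}.
\end{equation}
With $K=V$, this says that $\dot\zeta=DV(\xi)\zeta+g$ with $|g(t)|\le C|h|^2e^{-2\lambda t}$. The function $\zeta$ is bounded, and its first component vanishes at $t=0$. Lemma \ref{lem:key} with $\delta=C|h|^2$ gives the claim.

\subsection{Proof of (iv)}
A time shift of a bounded solution is again a bounded solution. By uniqueness,
\begin{equation}\label{flow}
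\xi^\eta(s+t)=\xi^{\mu^\eta(s)}(t),\qquad s,t\ge0.
\end{equation}
So (ii) yields $|\xi^\eta(s+t)-\xi^\eta(t)|\le Ce^{-\lambda t}$, and $\xi^\eta(t)$ has a limit $\bar\xi=(\bar\mu,\bar u)$ as $t\to\infty$. Its derivative tends to $V(\bar\xi)$, which must therefore vanish.

Every zero of $V$ in $\calP\times\calM_0$ is a constant bounded solution. By (ii), $\bar\xi$ is thus the only zero, and $|\xi^\eta(t)-\bar\xi|\le Ce^{-\lambda t}$ for every $\eta$. Finally, $V(\bar\xi)=0$ means that $\Gamma(\bar u)^\top\bar\mu=0$ and $G(\bar\xi)=\bar\vr\one$ for some $\bar\vr\in\R$. This is exactly \eqref{MFG0}. \qed

\section{Proof of Theorem \ref{thm:ME}}\label{sec:pf_thm}

The map $G$ is Lipschitz on $\calZ$ and $G(\bar\xi)=\bar\vr\one$, so the integral in \eqref{U0} converges by Proposition \ref{prop:MFG}(iv). Since $\Pi G(\xi^\eta)=-\dot u^\eta$ and $u^\eta(t)\to\bar u$, we have
\begin{equation}\label{PiU}
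\Pi U_0(\eta)=\bar u-\int_0^\infty\dot u^\eta(t)\,dt=u^\eta(0).
\end{equation}

\subsection{Proof of (i) and (ii)}
By Proposition \ref{prop:MFG}(ii), $U_0$ is Lipschitz. By \eqref{taylor} with $K=G$ and Proposition \ref{prop:MFG}(iii), whenever $\eta\pm h\in\calP$,
\[
|U_0(\eta+h)+U_0(\eta-h)-2U_0(\eta)|\le C|h|^2\int_0^\infty\big(e^{-\lambda t}+e^{-2\lambda t}\big)\,dt\le C|h|^2.
\]
Lemma \ref{lem:C11}, applied to each coordinate of $U_0$, proves (ii).

Next, \eqref{flow} gives
\[
U_0(\mu^\eta(s))=\bar u+\int_s^\infty\big(G(\xi^\eta(t))-\bar\vr\one\big)\,dt.
\]
Differentiating from the right at $s=0$, we obtain
\[
DU_0(\eta)\,\Gamma(u^\eta(0))^\top\eta=\bar\vr\one-G(\eta,u^\eta(0)).
\]
By \eqref{PiU}, $u^\eta(0)$ differs from $U_0(\eta)$ by a multiple of $\one$, which affects neither $\Gamma$ nor $G$. Hence \eqref{MEvec} holds with $\vr=\bar\vr$, and (i) follows.

\subsection{Proof of (iii)}
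Since $\eta-\hat\eta\in\calM_0$, \eqref{PiU} and Proposition \ref{prop:MFG}(ii) give
\[
(U_0(\eta)-U_0(\hat\eta))\cdot(\eta-\hat\eta)=(u^\eta(0)-u^{\hat\eta}(0))\cdot(\eta-\hat\eta)\ge0.
\]

\subsection{Proof of (iv)}
For $\eta=\bar\mu$ the integrand in \eqref{U0} vanishes, so $U_0(\bar\mu)=\bar u$.

Let $(\hat\vr,\hat U)$ be any solution of \eqref{ME} and fix $\eta\in\calP$. As in \cite{CDLL,CZ}, we follow the characteristics of $\hat U$. This function is continuous and bounded, and we extend it to $\R^d$ in the same way as $F$. By Peano's theorem and linear growth, the equation
\[
\dot\mu=\Gamma(\hat U(\mu))^\top\mu,\qquad\mu(0)=\eta,
\]
has a solution on $\R_+$. It remains in $\calP$, being a solution of Kolmogorov's equation. The chain rule and \eqref{MEvec} give
\begin{equation}\label{char}
\ddt\hat U(\mu(t))=\hat\vr\one-G\big(\mu(t),\hat U(\mu(t))\big).
\end{equation}
Thus $(\mu,\Pi\hat U(\mu))$ is a bounded solution of \eqref{MFGinf}, and so it equals $\xi^\eta$. Integrating \eqref{char} over $[0,T]$, we find
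\[
\hat U(\eta)=\hat U(\mu^\eta(T))+\int_0^T\big(G(\xi^\eta(t))-\bar\vr\one\big)\,dt+T(\bar\vr-\hat\vr)\one.
\]
As $T\to\infty$, the first two terms on the right converge to $\hat U(\bar\mu)$ and $U_0(\eta)-\bar u$. Therefore $\hat\vr=\bar\vr$ and
\[
\hat U(\eta)-U_0(\eta)=\hat U(\bar\mu)-\bar u.
\]
The right side does not depend on $\eta$. It is a multiple of $\one$, because $\Pi\hat U(\bar\mu)=u^{\bar\mu}(0)=\bar u$. \qed

\begin{remark}
The second derivatives of $H$ were used only on the set $\calB$ from \eqref{R}. It is therefore enough that $(A_5)$ hold in a neighborhood of $\calB$, provided that each $H(x,\cdot)$ has a locally Lipschitz gradient on $\R^d$.
\end{remark}

\end{document}
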